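\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mad}{\operatorname{mad}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}

\title{Sharp Bounds and Criticality for Dissimilar Decompositions of Random Datasets with Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly dissimilar (SD) decomposition splits a dataset into batches so that no batch holds two points that are both similar and linked. Ganesan recently estimated the least number of batches for random datasets with anomalies, with logarithmic losses and with a gap between the subcritical and supercritical regimes. We obtain an upper bound with the optimal leading constant, valid for every similarity relation and in terms of either extremal or average similarity probabilities. We also show that the earlier lower bound fails in general, replace it by one that matches our upper bound for extremal datasets, and find the critical number of anomalies for such datasets. The main tool is a bound $(1+o(1))D/(2\log D)$ for the chromatic number of a random graph with arbitrary independent edges, where $D$ is a weighted maximum average degree that may be nearly as small as $\log n$. As a further application, we prove the conjecture of Martinsson, Panagiotou, Su and Truji\'c on the chromatic number of graphons, in the form stated by Isaev and Kang.

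\vspace{0.1in}\noindent\textbf{Key words:} Random Datasets; Anomalies; Strongly Dissimilar Decompositions; Inhomogeneous Random Graphs; Chromatic Number.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 05C15, 60C05.
\end{abstract}

\section{Introduction}\label{intro}
A learning algorithm usually receives its training data one batch at a time, and near-duplicates within a batch add little information. It is therefore natural to ask how few batches suffice to keep all near-duplicates apart. Ganesan studied questions of this type for continuous data~\cite{gan_cont}, for categorical data~\cite{gan_cat} and, under different batch constraints, for deterministic data~\cite{gan_det}.

Our starting point is~\cite{gan_anom}, where some of the data points are anomalies (machine generated text, for example) that are more heavily linked to the rest of the data than ordinary points are. Two points conflict if they are similar and linked, and $\tau_{SD}$ is the least number of conflict-free batches. Theorem~1 of~\cite{gan_anom} states upper and lower bounds for $\tau_{SD}$ that differ by at least a logarithmic factor, and describes one regime governed by the main points and another governed by the anomalies. The transition between them is not located, and Remark~1 there asks for bounds involving average similarity probabilities.

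The quantity $\tau_{SD}$ is the chromatic number of a random subgraph of an essentially arbitrary host graph. For the complete host, its asymptotics are due to Bollob\'as~\cite{boll} and \L uczak~\cite{luczak}; greedy colouring uses twice as many colours~\cite{gm}. Martinsson, Panagiotou, Su and Truji\'c~\cite{mpst} treated dense block models and conjectured a formula for graphons. Isaev and Kang allowed $n^{o(1)}$ blocks and edge probabilities down to $n^{-1/4+\varepsilon}$ in~\cite{ik_sbm}. In~\cite{ik_graphon} they proved the conjectured upper bound for Riemann integrable graphons, and the full conjecture for block-regulated and block-increasing graphons. All these sharp results rely on approximation by a small number of blocks, which is not available for a general similarity relation on a large categorical space. Without block structure,~\cite{gan_wt} gives bounds that lose powers of $\log n$.

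In this paper, we prove a colouring bound with the sharp constant that needs no block structure and holds down to expected degrees of order $\log n(\log\log n)^2$. From it we deduce the best possible upper bound for $\tau_{SD}$ in terms of the similarity and linkage probabilities, which also answers the question about averages. We show by example that the lower bound in~\cite{gan_anom} needs an extra hypothesis, prove a corrected bound with the optimal constant, and describe the whole transition when the two bounds meet. The undersampling problem of~\cite{gan_anom} is not considered here.

Section~\ref{sec_main} contains our result on decompositions (Theorem~\ref{thm_one}) and an example, followed by the colouring bound (Theorem~\ref{thm_col}) and the graphon formula (Theorem~\ref{thm_graphon}). In Section~\ref{sec_pf_one} we derive Theorem~\ref{thm_one} from Theorem~\ref{thm_col}. Sections~\ref{sec_pf_col} and~\ref{sec_pf_graphon} prove Theorems~\ref{thm_col} and~\ref{thm_graphon}. Table~\ref{tab} lists the recurring symbols.

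\begin{table}[h!]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$n,\ v_0$ & number of data points, number of anomalies\\
$\zeta_{up},\zeta_{av}$ & largest and average similarity probabilities of main points\\
$p_{up},p_{av}$ & largest and average similarity probabilities of anomalies\\
$q_{up},q_{low}$ & largest and smallest linkage probabilities between main points\\
$s_{up},s_{low}$ & the same for pairs containing an anomaly\\
$\Phi(N,q)$ & asymptotic chromatic number of $G(N,q)$\\
$\Delta(w),\ \mad(w)$ & maximum degree and maximum average degree of weights $w$
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
We use the model of~\cite{gan_anom}. Let $\Omega$ be a countable set, let $\rho:\Omega\times\Omega\to[0,1]$ be symmetric with $\rho(x,y)=1$ exactly when $x=y$, and let $0<\lambda<1$. Elements $x$ and $y$ are \emph{similar}, written $x\sim y$, if $\rho(x,y)>\lambda$. The data points $A_1,\dots,A_n\in\Omega$ are independent. Those indexed by $B_1:=\{1,\dots,n-v_0\}$ have a common law and are the \emph{main} points. Those indexed by $B_2:=\{n-v_0+1,\dots,n\}$ have arbitrary laws and are the \emph{anomalies}.

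Each pair of indices $u\ne v$ is \emph{linked} with probability $p(u,v)\in(0,1]$, independently of the other pairs and of the data. All these objects may depend on $n$. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ in which $u$ and $v$ are adjacent if they are linked and $A_u\sim A_v$.\footnote{The displayed definition of strong similarity in~\cite{gan_anom} has $Z(u,v)=0$ (not linked), whereas the proofs there use $Z(u,v)=1$ (linked). We follow the proofs.} A set of vertices is \emph{stable} if it contains no edge.

\begin{definition}
An SD decomposition is a partition of $\{1,\dots,n\}$ into stable sets of $\Gamma$. Its minimum size $\tau_{SD}$ is thus the chromatic number $\chi(\Gamma)$.
\end{definition}

Let $q_{up}$ and $q_{low}$ be the maximum and minimum of $p(u,v)$ over pairs inside $B_1$, and let $s_{up}$ and $s_{low}$ be the maximum and minimum over pairs meeting $B_2$. With $\{A'_v\}$ an independent copy of the dataset, put
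\[
\zeta_{up}:=\sup_{x}\PP(A_1\sim x),\qquad p_{up}:=\max_{v\in B_2}\sup_x\PP(A_v\sim x),
\]
\[
\zeta_{av}:=\PP(A_1\sim A_1'),\qquad p_{av}:=\frac1{v_0^2}\sum_{u,v\in B_2}\PP(A_u\sim A'_v).
\]
Terms that refer to an empty block are omitted. Logarithms are natural, $a_n\gg b_n$ means $a_n/b_n\to\infty$, and \emph{whp} means with probability $1-o(1)$.

For $s_{up}\ge q_{up}$, Theorem~1(a) of~\cite{gan_anom} states that whp
\begin{equation}\label{old_up}
\tau_{SD}\le(1+\varepsilon)\min\left(\Lambda,(\Sigma+\sqrt{v_0\Lambda})\log n\right),
\end{equation}
where
\[
\Sigma:=n\zeta_{up}q_{up}+v_0p_{up}s_{up}+M\log n\ \le\ \Lambda:=(n\zeta_{up}+v_0p_{up})s_{up}+M\log n.
\]
To state our bounds, set
\[
\zeta_*:=\min(\zeta_{up},\sqrt{\zeta_{av}}),\qquad p_*:=\min(p_{up},\sqrt{p_{av}}),\qquad \phi(x):=\frac{x}{2\log(e+x)},
\]
and
\begin{equation}\label{phi_def}
\Phi(N,q):=\phi\left(N\log\frac1{1-q}\right)\ \text{ for }q<1,\qquad\Phi(N,1):=N.
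\end{equation}
The function $\phi$ is increasing. We abbreviate
\[
\Phi_{main}:=\Phi(n\zeta_*,q_{up})\quad\text{and}\quad\Phi_{anom}:=\Phi(v_0p_*,s_{up}).
\]
A \emph{cluster} is a set $C\subseteq\Omega$ of pairwise similar elements, and $\mu_i(C):=\sum_{v\in B_i}\PP(A_v\in C)$.

\begin{theorem}\label{thm_one}
Fix $0<\varepsilon,\delta<1$ and let $\mathcal P:=(0,1-\delta]\cup\{1\}$.

\noindent$(a)$ There is a constant $M=M(\varepsilon,\delta)$ such that whp $\tau_{SD}\le(1+\varepsilon)\Sigma$ and, if $q_{up},s_{up}\in\mathcal P$, whp
\begin{equation}\label{new_up}
\tau_{SD}\le(1+\varepsilon)\left(\Phi_{main}+\Phi_{anom}\right)+M\log n\log\log n.
\end{equation}

\noindent$(b)$ Let $C=C(n)$ be a cluster and let $q\le s$ be elements of $\mathcal P$ with $q\le q_{low}$ and $s\le s_{low}$. If $\Phi_C:=\Phi(\mu_1(C),q)+\Phi(\mu_2(C),s)\to\infty$, then whp
\begin{equation}\label{new_low}
\tau_{SD}\ge(1-\varepsilon)\Phi_C.
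\end{equation}

\noindent$(c)$ Suppose that $q_{low}=q_{up}=q$ and $s_{low}=s_{up}=s$, with $q\le s$ in $\mathcal P$, and that $\Phi_{main}+\Phi_{anom}\gg\log n\log\log n$. Suppose also that some cluster satisfies $\mu_1(C)\ge(1-o(1))n\zeta_*$ and $\mu_2(C)\ge(1-o(1))v_0p_*$. Then whp
\begin{equation}\label{exact}
\tau_{SD}=(1+o(1))\left(\Phi_{main}+\Phi_{anom}\right).
\end{equation}
In particular, let
\[
v_{crit}:=\frac{n\zeta_*\log(1-q)}{p_*\log(1-s)}\ \text{ if }s<1,\qquad v_{crit}:=\frac{\Phi_{main}}{p_*}\ \text{ if }s=1.
\]
If $v_0/v_{crit}\to x\in[0,\infty)$, then whp $\tau_{SD}=(1+x+o(1))\Phi_{main}$. If $v_0\gg v_{crit}$, then whp $\tau_{SD}=(1+o(1))\Phi_{anom}$.
\end{theorem}

The first bound in $(a)$ is elementary and already implies~(\ref{old_up}). The substance is~(\ref{new_up}), which saves a further logarithmic factor for linkage probabilities bounded away from $1$. It says that no similarity relation is asymptotically worse than one in which $n\zeta_*$ main points and $v_0p_*$ anomalies are all similar to each other.

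\medskip
\noindent\underline{\emph{Remark 1}}: The leading term of~(\ref{new_up}) is optimal for all values $0<\zeta,p<1$ of the similarity probabilities. Let similarity be equality, give one element $x_0$ mass $\zeta$ under the main law and mass $p$ under the anomalous law, and spread the remaining mass over sufficiently many elements. Then $\zeta_{up}=\zeta$ and $\sqrt{\zeta_{av}}=(1+o(1))\zeta$, likewise for $p$, and $C=\{x_0\}$ satisfies the cluster hypothesis of $(c)$.

\medskip
\noindent\underline{\emph{Remark 2}}: Let $\zeta_{low}$ and $p_{low}$ be the infima corresponding to $\zeta_{up}$ and $p_{up}$. Theorem~1(b) of~\cite{gan_anom} asserts that whp $\tau_{SD}\ge\Sigma_{low}/(8\log n)$ whenever $v_0=o(n)$ and $\Sigma_{low}:=n\zeta_{low}q_{low}+v_0p_{low}s_{low}\gg\log n$. Its proof treats points similar to a common element as similar to each other, and the assertion is false in general. Indeed, split a set of $2n^3$ elements into equal halves and let two distinct elements be similar exactly when they lie in different halves. Take uniform main points, $v_0=1$ and all $p(u,v)=1/2$. Then $\Sigma_{low}\ge n/4$. However, whp the main points are distinct, so that $\Gamma[B_1]$ is bipartite and $\tau_{SD}\le3$. This is why~(\ref{new_low}) is stated for clusters.

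\medskip
\noindent\underline{\emph{Remark 3}}: The additive term in~(\ref{new_up}) is negligible once $n\zeta_*q_{up}+v_0p_*s_{up}\gg\log n(\log\log n)^2$. We do not claim sharpness below this level, or for linkage probabilities that tend to $1$ without being equal to $1$.

\medskip
We now return to the categorical example of~\cite{gan_anom}. There $\Omega$ has $L$ elements, each similar to exactly $r$ elements including itself, and the main points are uniform. An anomaly equals a fixed element $a_{out}$ with probability $b$ and is uniform otherwise. Main points are linked with probability $q=o(1)$, and anomalies are linked to all points.

\begin{corollary}\label{cor_one}
Suppose that $v_0=o(n)$, $b\gg r/L$ and $d:=nrq/L\gg\log n(\log\log n)^2$. Then whp
\[
\tau_{SD}\le(1+o(1))\left(\frac{d}{2\log d}+v_0b\right).
\]
Equality holds if $a_{out}$ lies in a cluster of $r$ elements. It also holds for every such similarity relation if $v_0\gg d/(b\log d)$.
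\end{corollary}

For comparison, Corollary~1 of~\cite{gan_anom} covers only $v_0=o(dq)$, with a gap of order $\log^2n$ between its bounds, and $v_0\gg d/(bq)$, with a gap of order $\log n$.

\subsection*{\em Inhomogeneous Random Graphs}
Let $V$ be a finite set with symmetric weights $w_{uv}\ge0$, where $w_{vv}=0$. The random graph $G(w)$ contains each pair $uv$ independently with probability $1-e^{-w_{uv}}$. Write $w(v,S):=\sum_{u\in S}w_{vu}$ and
\[
\Delta(w):=\max_vw(v,V),\qquad\mad(w):=\max_{\emptyset\ne S\subseteq V}\frac1{|S|}\sum_{v\in S}w(v,S).
\]

\begin{theorem}\label{thm_col}
For every $\varepsilon>0$ and $K\ge1$ there are $\theta,M_0,n_0>0$ with the following property. Suppose that $n\ge n_0$, $|V|\le n$, all weights are at most $K$, and
\[
\mad(w)\le D,\qquad\Delta(w)\le D^{1+\theta},\qquad D\ge M_0\log n(\log\log n)^2.
\]
Then
\[
\PP\left(\chi(G(w))\le(1+\varepsilon)\frac{D}{2\log D}\right)\ge1-\frac1n.
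\]
\end{theorem}

For example, retain each edge of an $n$-vertex graph of maximum degree $N$ with probability $q\le1-\delta$, where $Nq\gg\log n(\log\log n)^2$. The resulting graph whp has chromatic number at most $(1+o(1))\Phi(N,q)$, which is the value for the complete host on $N+1$ vertices. Some lower bound on $D$ in terms of $n$ is necessary: if the host consists of disjoint cliques of order $\lfloor\sqrt{\log n}\rfloor$ and $q=1/2$, then whp one of the cliques survives intact.

Our last result concerns continuous data whose conflict probability is a fixed function of the values. Let $W:[0,1]^2\to[0,1-\delta]$ be symmetric and measurable. The graph $G(n,W)$ is obtained by sampling independent uniform points $x_1,\dots,x_n$ and joining $u$ and $v$ independently with probability $W(x_u,x_v)$. Following~\cite{ik_graphon}, let $g:=-\log(1-W)$ and
\[
\varphi(\nu):=\sup_{S:\,\nu(S)>0}\frac1{\nu(S)}\int_{S\times S}g\,d\nu\,d\nu,\qquad\varphi_*(W):=\inf\sum_j\alpha_j\varphi(\nu_j).
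\]
The infimum is over all ways of writing Lebesgue measure as a finite convex combination $\sum_j\alpha_j\nu_j$ of probability measures, with $\alpha_j>0$.

\begin{theorem}\label{thm_graphon}
For every such $W$, whp $\displaystyle\chi(G(n,W))=(\varphi_*(W)+o(1))\frac n{2\log n}$.
\end{theorem}

This proves Conjecture~2.3 of~\cite{ik_graphon}, which is Conjecture~1.2 of~\cite{mpst} for graphons bounded away from $1$.

\section{Proof of Theorem~\ref{thm_one} and Corollary~\ref{cor_one}}\label{sec_pf_one}
In this section we assume Theorem~\ref{thm_col}. We use two standard Chernoff bounds throughout the paper (see~\cite{mcd}). If $Y$ is a sum of independent variables with values in $[0,K]$ and $\EE Y\le y$, then
\begin{align}
\PP(Y\ge(1+\gamma)y)&\le e^{-\gamma^2y/(3K)}&&\text{for }0<\gamma\le1,\label{dev_one}\\
\PP(Y\ge t)&\le e^{-t/K}&&\text{for }t\ge8y.\label{dev_two}
\end{align}

We colour the two blocks with disjoint sets of colours. Fix $i\in\{1,2\}$ and write $B=B_i$, $\mu=\mu_i$ and $\kappa(x):=\mu(\{y:y\sim x\})$. Let $\Gamma_0$ be the graph on $B$ that joins $u$ and $v$ whenever $A_u\sim A_v$, regardless of linkage. The following Lemma prepares $\Gamma_0$ for Theorem~\ref{thm_col}.

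\begin{lemma}\label{lem_sample}
Fix $0<\eta<1$. Let $N\gg\log n$, and suppose that $\sup\kappa\le N$ or $\int\kappa\,d\mu\le N^2$. Then whp there is a set $B'\subseteq B$, determined by the data, such that $|B\setminus B'|\le2\eta N$ and $\Gamma_0[B']$ has maximum degree at most $2N/\eta$ and maximum average degree at most $(1+\eta)N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_sample}]
Given $A_v$, the degree of $v$ in $\Gamma_0$ is a sum of independent indicators with mean at most $\kappa(A_v)$. If $\sup\kappa\le N$, then~(\ref{dev_one}) and the union bound show that $B'=B$ works.

In the other case let $B':=\{v\in B:\kappa(A_v)\le N/\eta\}$. By Markov's inequality, $\EE|B\setminus B'|\le\eta N$. The bounds on $|B\setminus B'|$ and on the maximum degree now follow from~(\ref{dev_one}).

Let $Y$ be the number of edges of $\Gamma_0[B']$, so that $\EE Y\le N^2/2$. Disjoint pairs contribute independently. Given the values at the two ends of an edge, the expected number of other edges meeting it is at most $2N/\eta$. Hence $\operatorname{var}(Y)\le(1+2N/\eta)\EE Y=O(N^3)$, and whp $2Y\le(1+\eta)^2N^2$. A subgraph on $j$ vertices has average degree at most $\min(j,2Y/j)\le\sqrt{2Y}$, as in~\cite[Lemma~4]{gan_wt}.
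\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_one}$(a)$]
Let $q$ denote $q_{up}$ if $i=1$ and $s_{up}$ if $i=2$. Given $A_v$, the degree of $v$ in $\Gamma[B]$ is a sum of independent indicators with mean at most $q\sup\kappa$. For large $M$, it follows from~(\ref{dev_one}) that whp all these degrees are at most $(1+\varepsilon/2)(q\sup\kappa+\frac M2\log n)$. Greedy colouring of each block gives $\tau_{SD}\le(1+\varepsilon)\Sigma$.

For~(\ref{new_up}), let $N_0$ denote $n\zeta_*$ if $i=1$ and $v_0p_*$ if $i=2$. By definition, $\sup\kappa\le N_0$ or $\int\kappa\,d\mu\le N_0^2$, so Lemma~\ref{lem_sample} applies to any $N\ge N_0$ with $N\gg\log n$.

If $q=1$, take $N:=\max(N_0,\log n\log\log n)$. A graph of maximum average degree $h$ has a vertex of degree at most $h$ in each subgraph, and so needs at most $h+1$ colours. Giving each vertex outside $B'$ its own colour, we get $\chi(\Gamma[B])\le(1+3\eta)N+1$ whp.

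If $q\le1-\delta$, put $\omega:=-\log(1-q)\le K:=\max(1,\log(1/\delta))$. Let $M_0$ be given by Theorem~\ref{thm_col} for $\eta$ and $K$, and take
\[
N:=\max\left(N_0,\frac{M_0\log n(\log\log n)^2}{\eta\omega}\right).
\]
Given the data, $\Gamma[B]$ has the law of $G(w)$, where $w\le\omega$ on the edges of $\Gamma_0$ and $w=0$ elsewhere. Apply Theorem~\ref{thm_col} to $B'$ with $D=(1+\eta)N\omega$, and to $B\setminus B'$ with $D=2\eta N\omega$. In both cases the maximum weighted degree is $O(D)$. Thus whp
\[
\chi(\Gamma[B])\le(1+\eta)(1+3\eta+o(1))\Phi(N,q),
\]
and $\Phi(N,q)\le\Phi(N_0,q)+O(\log n\log\log n)$. Choosing $\eta$ small and adding the bounds for the two blocks proves~(\ref{new_up}).
\end{proof}

The lower bound is a weighted first moment argument. Additivity over two heavily linked blocks was observed for denser block models in~\cite{mpst,ik_sbm}.

\begin{proof}[Proof of Theorem~\ref{thm_one}$(b)$]
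By passing to subsequences, we may assume that each of $q$ and $s$ is either always $1$ or always at most $1-\delta$, and that each summand of $\Phi_C$ is either $o(\Phi_C)$ or of the order of $\Phi_C$. Discard a block whose summand is $o(\Phi_C)$, and discard all points with values outside $C$. Let $N_i$ be the number of points left in $B_i$. A retained block has $\mu_i(C)\to\infty$, so whp $N_i=(1+o(1))\mu_i(C)$. Condition on such data. The remaining points are pairwise similar, so they are adjacent whenever they are linked.

Suppose first that $s\le1-\delta$. Give the main points weight $\omega_1:=-\log(1-q)$ and the anomalies weight $\omega_2:=-\log(1-s)$, so that $\omega_1\le\omega_2\le K$. The total weight $D:=\omega_1N_1+\omega_2N_2$ tends to infinity. If both blocks are retained, its two terms have the same order. In every case, therefore, $\phi(D)=(1+o(1))\Phi_C$.

Two points of weights $\omega_i$ and $\omega_j$ are non-adjacent with probability at most $e^{-(\omega_i+\omega_j)/2}$. Hence a set of $x$ points of total weight $t$ is stable with probability at most $e^{-(x-1)t/2}$.

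Let $T:=(2+\varepsilon)\log D$, and suppose that some stable set has weight at least $T+1$. If its part in one of the blocks has weight less than $1$, remove that part. We obtain a stable set of weight at least $T$ having $x_i$ points in $B_i$, where for each $i$ either $x_i=0$ or $\omega_ix_i\ge1$. In the latter case $\binom{N_i}{x_i}\le(eN_i/x_i)^{x_i}\le(eD)^{x_i}$. The expected number of such sets is at most
\[
\sum_{x\ge T/K}(x+1)(eD)^xe^{-(x-1)T/2}=D^{1+\varepsilon/2}\sum_{x\ge T/K}(x+1)\left(eD^{-\varepsilon/2}\right)^x=o(1).
\]
So whp $\tau_{SD}\ge D/(T+1)\ge(1-\varepsilon)\Phi_C$.

If $s=1$, each remaining anomaly is adjacent to all other remaining points and needs a colour of its own. The remaining main points, if any, need $N_1$ further colours when $q=1$. When $q\le1-\delta$ they whp need $(1-o(1))\Phi(N_1,q)$ further colours, by the argument above applied to $B_1$ alone. This proves~(\ref{new_low}).
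\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_one}$(c)$]
The cluster hypothesis gives $\Phi_C\ge(1-o(1))(\Phi_{main}+\Phi_{anom})$, so~(\ref{exact}) follows from $(a)$ and $(b)$. If $s=1$, then $\Phi_{anom}/\Phi_{main}=v_0/v_{crit}$. If $s<1$, then $v_0/v_{crit}$ is the ratio of the arguments of $\phi$ in $\Phi_{anom}$ and $\Phi_{main}$. The remaining claims follow because $\phi$ is increasing and $\phi(xy)/\phi(y)\to x$ as $y\to\infty$, for each fixed $x>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_one}]
Here $\zeta_{up}=r/L$ and $p_{up}\le b+r/L=(1+o(1))b$. Since $q=o(1)$,
\[
\Phi(nr/L,q)=(1+o(1))\frac d{2\log d}\gg\log n\log\log n,
\]
and the upper bound follows from~(\ref{new_up}). For the two cases of equality, apply~(\ref{new_low}) to the cluster of size $r$ and to $\{a_{out}\}$, respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm_col}}\label{sec_pf_col}
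We first divide the weight of each pair between its ends so that every vertex carries a load of at most about $D/2$ (Lemma~\ref{lem_split}). We then show that a fixed vertex set can be almost entirely coloured with the right number of colours (Lemmas~\ref{lem_overlap} and~\ref{lem_fixed}). As in Frieze~\cite{frieze}, a weak second moment bound is boosted by concentration. By seeking many colourings at once, we make the failure probability small enough for a union bound over vertex sets, as in~\cite{boll} (Lemma~\ref{lem_good}). Finally, we remove stable sets one at a time, each of which lowers a smoothed maximum load by about $\log D$ (Lemma~\ref{lem_step}).

Let $\eta\le1/100$ be the reciprocal of an integer, small in terms of $\varepsilon$, and set
\[
c:=\frac{\eta^2}{6K},\qquad\theta:=\frac{c\eta}4,\qquad M_0:=\frac{40K}{\eta^3},
\]
\[
\ell:=\log D,\qquad L_0:=(1-\eta)\ell,\qquad L_1:=10K\ell,\qquad\xi:=\frac\eta{L_1},\qquad m:=\lceil D^{\eta/5}\rceil.
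\]
All estimates are for $n$, and hence $D$, large in terms of $\eta$ and $K$. Since $x/\log^2x$ is eventually increasing, the lower bound on $D$ gives $D/\ell^2\ge\frac14M_0\log n$, that is,
\begin{equation}\label{xi_cond}
\xi^{-1}\log n\le\eta^2D/\ell.
\end{equation}

\begin{lemma}\label{lem_split}
There are random weights $w'\le K$ such that $G(w')$ has the same law as $G(w)$ and, with probability at least $1-n^{-2}$, the following hold:

\noindent$(i)$ $\Delta(w')\le2D^{1+\theta}$, and the graph $H:=\{uv:w'_{uv}>0\}$ has maximum degree at most $D^3$;

\noindent$(ii)$ there are numbers $a_{vu}\ge0$ with $a_{uv}+a_{vu}=w'_{uv}$ and $\sum_ua_{vu}\le(1+\eta)D/2$ for every $v$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_split}]
We begin with a fractional form of Hakimi's orientation theorem~\cite{hakimi}. Among all $\bar a\ge0$ with $\bar a_{uv}+\bar a_{vu}=w_{uv}$, choose one minimising the sum of squares of the loads $\sum_u\bar a_{vu}$. Let $S$ be the set of vertices of maximum load. If $v\in S$ and $u\notin S$, then $\bar a_{vu}=0$, since otherwise a small transfer from $\bar a_{vu}$ to $\bar a_{uv}$ would lower the sum of squares. The loads in $S$ therefore add up to $\frac12\sum_{v\in S}w(v,S)\le D|S|/2$. So every load is at most $D/2$.

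Independently for each pair $e$ with $0<w_e<1/D$, put $w'_e:=1/D$ with probability
\[
\frac{1-e^{-w_e}}{1-e^{-1/D}}\le(D+1)w_e,
\]
and $w'_e:=0$ otherwise. Leave all other weights unchanged. This preserves the law of the graph, and $\EE w'_e\le(1+1/D)w_e$. Let $a_{vu}:=\bar a_{vu}w'_{uv}/w_{uv}$, with $0/0:=0$. The bounds on $\Delta(w')$ and on the loads follow from~(\ref{dev_one}) and the union bound, as $D\gg\log n$. Every positive $w'_e$ is at least $1/D$, so the degrees in $H$ are at most $2D^{2+\theta}\le D^3$.
\end{proof}

From now on we condition on such $w'$, rename it $w$, and write $G=G(w)$. Put $a(v,S):=\sum_{u\in S}a_{vu}$, and $w(F):=\sum_{e\in F}w_e$ for a set $F$ of pairs. We use three definitions.
\begin{itemize}
\item A set $I\subseteq V$ is \emph{thin} if $a(v,I)\le L_1$ for all $v\in V$. This is a weighted form of frugality~\cite{hmr}.
\item For $U\subseteq V$ and an integer $k\in[D/\ell^3,D]$, the pair $(U,k)$ is \emph{admissible} if $a(v,U)\le(1-2\eta)k\ell$ for all $v\in V$. Admissibility passes to subsets of $U$.
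\item The pair $(U,k)$ is \emph{covered} if $U$ contains $k$ disjoint, thin, stable sets of $G$, possibly empty, that together miss at most $D^{-c}|U|$ vertices of $U$.
\end{itemize}

Fix an admissible pair with $U\ne\emptyset$. Given $\sigma:U\to\{1,\dots,k\}$, call $u\in U$ \emph{regular} if its colour class $S$ satisfies $a(u,S)\le L_0$, and also $a(v,S)\le L_1$ for every $v\in V$ with $a_{vu}>0$. The regular vertices of any one colour form a thin set. Let $F(\sigma)$ be the set of pairs of regular vertices having the same colour.

Let $\sigma$ be uniformly random and condition on $\sigma(u)$. Each $a(v,S\setminus\{u\})$ is then a sum of independent terms in $[0,K]$ with mean at most $(1-2\eta)\ell$. Apply~(\ref{dev_one}) for $v=u$, and~(\ref{dev_two}) with $t=9K\ell$ for the at most $D^3$ other relevant vertices $v$. This gives
\begin{equation}\label{irreg}
\PP(u\text{ is not regular})\le D^{-2c}+D^3D^{-9}\le2D^{-2c}.
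\end{equation}

The next Lemma supplies our second moment estimate and is the source of the sharp constant.

\begin{lemma}\label{lem_overlap}
Let $F$ be a fixed set of pairs in $U$ with $\sum_{u:\,uv\in F}a_{vu}\le m\ell$ for every $v\in U$. For uniformly random $\sigma$,
\[
\EE\exp\big(w(F\cap F(\sigma))\big)\le e^{|U|/m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_overlap}]
Let $Y_v:=\sum_{u:\,uv\in F}a_{vu}\ind(\sigma(u)=\sigma(v))$. A regular vertex has $Y_v\le L_0$, and so
\begin{equation}\label{charge}
w(F\cap F(\sigma))\le\sum_{v\in U}Y_v\ind(Y_v\le L_0).
\end{equation}
We decouple these terms by sampling. Let $Q$ contain each vertex of $U$ independently with probability $\gamma:=\eta/10$, independently of $\sigma$, and define
\[
Y_v^Q:=\frac1\gamma\sum_{u\in Q:\,uv\in F}a_{vu}\ind(\sigma(u)=\sigma(v)),\qquad\Theta_v:=\frac{\min\left(Y_v^Q,(1+\gamma)L_0\right)}{(1-\gamma)^2}.
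\]
Given $\sigma$, the variable $Y^Q_v$ has mean $Y_v$ and variance at most $KY_v/\gamma$. If $Y_v\le L_0$, the inequality $(x-t)_+\le x^2/(4t)$ with $t=\gamma L_0$ yields
\[
\EE_Q\left(Y_v^Q-(1+\gamma)L_0\right)_+\le\frac{KY_v}{4\gamma^2L_0}\le\gamma Y_v.
\]
As $Y_v^Q$ does not depend on whether $v\in Q$, it follows that $\EE_Q[\ind(v\notin Q)\Theta_v]\ge Y_v\ind(Y_v\le L_0)$. By~(\ref{charge}) and Jensen's inequality,
\begin{equation}\label{jensen}
\EE_\sigma\exp\big(w(F\cap F(\sigma))\big)\le\EE_Q\EE_\sigma\exp\Big(\sum_{v\in U\setminus Q}\Theta_v\Big).
\end{equation}

Now fix $Q$ and the colours on $Q$. For $v\notin Q$, the variable $\Theta_v$ depends only on $\sigma(v)$, so these variables are independent. Each has mean at most $2m\ell/(\gamma k)$ and satisfies
\[
0\le\Theta_v\le(1+4\gamma)L_0\le(1-\eta/2)\ell.
\]
Using $e^x\le1+xe^x$, $k\ge D/\ell^3$ and $m^2\le4D^{2\eta/5}$, we obtain
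\[
\EE e^{\Theta_v}\le1+\frac{2m\ell}{\gamma k}D^{1-\eta/2}\le1+\frac{2m\ell^4}{\gamma D^{\eta/2}}\le1+\frac1m.
\]
Substituting into~(\ref{jensen}) proves the Lemma.
\end{proof}

For concentration we use the modified logarithmic Sobolev inequality of Bobkov and Ledoux~\cite{bl}, in its product form. Let $X=(X_e)$ be a finite family of independent Poisson variables with means $w_e$, and let $\nabla_e\psi$ be the change in $\psi$ when $X_e$ is increased by one. Then for positive $\psi=\psi(X)$,
\begin{equation}\label{lsi}
\operatorname{Ent}(\psi):=\EE[\psi\log\psi]-\EE\psi\log\EE\psi\le\sum_ew_e\,\EE\left[\frac{(\nabla_e\psi)^2}{\psi}\right].
\end{equation}

\begin{lemma}\label{lem_fixed}
An admissible pair $(U,k)$ is covered with probability at least $1-\exp(-D^c|U|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_fixed}]
Realise $G[U]$ as $\{e:X_e\ge1\}$, with $X$ as above. For a tuple $\bs=(\sigma_1,\dots,\sigma_m)$ of maps $U\to\{1,\dots,k\}$, let $F(\bs):=\bigcup_iF(\sigma_i)$, and let $t_e(\bs)$ be the number of $i$ with $e\in F(\sigma_i)$. Call $\bs$ \emph{good} if its $m$ maps have at most $8mD^{-2c}|U|$ irregular vertices in total, and
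\begin{equation}\label{spread}
\sum_ew_e\left(e^{2t_e(\bs)}-1\right)\le28m\ell|U|.
\end{equation}
For uniform $\bs$, the variable $t_e$ is dominated by a Binomial variable with parameters $m$ and $1/k$. Since $m/k$ is small,
\[
\EE e^{2t_e}-1\le\exp\left((e^2-1)m/k\right)-1\le7m/k.
\]
Also $\sum_{e\subseteq U}w_e=\sum_{v\in U}a(v,U)\le k\ell|U|$. By~(\ref{irreg}) and Markov's inequality, each of the two conditions fails with probability at most $1/4$. So at least half of all tuples are good. Goodness does not depend on $X$, and we define
\[
f(X):=\min_{\bs\text{ good}}\sum_et_e(\bs)X_e.
\]

\noindent\underline{\emph{Step I}}: We bound $\PP(f=0)$ from below. Let
\[
Z:=\EE_{\bs}\left[\ind(\bs\text{ is good})\,\ind\big(X_e=0\text{ for all }e\in F(\bs)\big)\,e^{w(F(\bs))}\right].
\]
Then $\EE Z\ge1/2$. If $\bs'$ is an independent uniform tuple, then $F(\bs')$ satisfies the hypothesis of Lemma~\ref{lem_overlap}, by the definition of regularity. Hence
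\[
\EE Z^2\le\EE_{\bs,\bs'}\,e^{w(F(\bs)\cap F(\bs'))}\le\EE_{\bs'}\prod_{i=1}^m\EE_{\sigma_i}e^{w(F(\sigma_i)\cap F(\bs'))}\le e^{|U|}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{f_zero}
\PP(f=0)=\PP(Z>0)\ge\tfrac14e^{-|U|}\ge e^{-3|U|}.
\end{equation}

\noindent\underline{\emph{Step II}}: We bound the upper tail of $f$ by Herbst's argument. All exponential moments are finite, since $0\le f\le m\sum_eX_e$. If $\bs$ attains the minimum at $X$, then $0\le\nabla_ef\le t_e(\bs)$ for all $e$ simultaneously. For $|x|\le1$ and $t\ge0$ we have $(e^{xt}-1)^2\le x^2(e^{2t}-1)$. Therefore~(\ref{lsi}) and~(\ref{spread}) give
\[
\operatorname{Ent}(e^{xf})\le28m\ell|U|\,x^2\,\EE e^{xf}\qquad\text{for }|x|\le1.
\]
The function $h(x):=x^{-1}\log\EE e^{xf}$ extends continuously to $0$, and
\[
h'(x)=\frac{\operatorname{Ent}(e^{xf})}{x^2\,\EE e^{xf}}\le28m\ell|U|.
\]
Take $x:=m^{-1/2}$. By~(\ref{f_zero}), $xh(-x)=-\log\EE e^{-xf}\le3|U|$. Integrating $h'$ over $[-x,x]$ gives $\log\EE e^{xf}\le(3+56\ell)|U|$. As $m^{1/4}\ge D^{\eta/20}$ and $c<\eta/20$, we conclude that
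\[
\PP\left(f\ge m^{3/4}|U|\right)\le\exp\left((3+56\ell-m^{1/4})|U|\right)\le\exp(-D^c|U|).
\]

Finally, suppose that $f<m^{3/4}|U|$ and take a minimising tuple. For some $i$, the number of irregular vertices of $\sigma_i$ plus the number of edges of $G$ in $F(\sigma_i)$ is at most $(8D^{-2c}+m^{-1/4})|U|\le D^{-c}|U|$. Delete these vertices and one end of each of these edges. What remains of the colour classes of $\sigma_i$ shows that $(U,k)$ is covered.
\end{proof}

Let $E_{good}$ be the event that the following three properties hold.
\begin{itemize}
\item[(P1)] $G$ has maximum degree at most $4D^{1+\theta}$.
\item[(P2)] Every admissible pair is covered.
\item[(P3)] Every nonempty $S\subseteq V$ with $\max_va(v,S)\le\eta D/\ell$ spans at most $8\eta D|S|/\ell$ edges of $G$.
\end{itemize}

\begin{lemma}\label{lem_good}
We have $\PP(E_{good})\ge1-3n^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_good}]
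By~(\ref{dev_one}), property (P1) fails with probability at most $ne^{-2D/3}\le n^{-2}$. A set $S$ as in (P3) spans at most $\eta D|S|/\ell$ edges in expectation. By~(\ref{dev_two}) and~(\ref{xi_cond}), property (P3) fails with probability at most $\sum_{j\ge1}n^je^{-8\eta Dj/\ell}\le n^{-2}$.

For (P2), let $H^2$ join two vertices at distance at most $2$ in $H$. Its maximum degree is at most $D^6$. Different components of $H^2[U]$ are not joined by an edge of $G$, and for each $v\in V$ at most one component $U'$ has $a(v,U')>0$. A union of thin stable sets, one from each component, is therefore thin and stable. So it suffices to cover the admissible pairs with $H^2[U]$ connected.

If $|U|\le k$, singletons suffice. There are at most $nD^{12j}$ connected sets of size $j$, since each is the vertex set of a walk of length $2(j-1)$ in $H^2$. By Lemma~\ref{lem_fixed}, property (P2) fails with probability at most
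\[
D\sum_{j>D/\ell^3}nD^{12j}e^{-jD^c}\le ne^{-D}\le n^{-2}.\qedhere
\]
\end{proof}

Property (P2) does not by itself give a good colouring, because the few uncovered vertices may span a subgraph as dense as $G$. To prevent this, we use an exponential potential, as in the multiplicative weights method~\cite{ahk}. Let
\[
\Psi(U):=\frac1\xi\log\sum_{v\in V}e^{\xi a(v,U)}.
\]
By~(\ref{xi_cond}) and Lemma~\ref{lem_split},
\begin{equation}\label{psi_range}
0\le\max_va(v,U)\le\Psi(U)\le\Psi(V)\le(1+2\eta)D/2.
\end{equation}

\begin{lemma}\label{lem_step}
If $E_{good}$ occurs and $\Psi(U)\ge\eta D/\ell$, then there is a stable set $I\subseteq U$ with
\[
\Psi(U\setminus I)\le\Psi(U)-(1-8\eta)\ell.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_step}]
Write $\Psi=\Psi(U)$ and $k:=\lceil\Psi/((1-2\eta)\ell)\rceil$. By~(\ref{psi_range}), the pair $(U,k)$ is admissible, and $k\le\Psi/((1-3\eta)\ell)$. Define
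\[
y_v:=e^{\xi(a(v,U)-\Psi)}\quad(v\in V),\qquad z_u:=\sum_vy_va_{vu}\quad(u\in U).
\]
Then $y$ is a probability vector, and $z(S):=\sum_{u\in S}z_u=\sum_vy_va(v,S)$ for $S\subseteq U$. The entropy of $y$ is at most $\log n$, so by~(\ref{xi_cond}),
\begin{equation}\label{z_total}
z(U)=\Psi+\frac1\xi\sum_vy_v\log y_v\ge\Psi-\frac{\log n}\xi\ge(1-\eta)\Psi.
\end{equation}

We construct a random stable set of large $z$-weight, using a shifting argument in the spirit of~\cite{hm}. Discard the vertices with $z_u=0$, and give every other $u\in U$ the level $\lfloor\log z_u/(2\theta\ell)\rfloor$. Some residue class of levels modulo $1/\eta$ has weight at most $\eta z(U)$; discard it as well. The runs of levels between discarded levels divide the remaining vertices into groups $U_1,U_2,\dots$. Within a group, weights differ by a factor of at most $D^{2\theta/\eta}=D^{c/2}$. Weights in different groups differ by a factor of at least $D^{2\theta}$.

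By (P2), each $U_j$ contains $k$ disjoint thin stable sets that miss at most $D^{-c}|U_j|$ vertices, and hence weight at most $D^{-c/2}z(U_j)\le\eta z(U_j)$. Let $J_j$ be one of these $k$ sets, chosen uniformly and independently for each $j$, and let $J:=\bigcup_jJ_j$. Then
\[
\EE z(J)\ge(1-2\eta)z(U)/k.
\]
Every edge of $G[J]$ joins two different groups. Deleting the lighter end of each such edge leaves a stable set $I$. An edge of $G$ between two groups lies in $J$ with probability at most $k^{-2}$. Charging the loss to its heavier end and using (P1), we get
\[
\EE z(J\setminus I)\le\frac{4D^{1+\theta}}{k^2D^{2\theta}}\,z(U)\le\frac{4\ell^3}{D^\theta}\cdot\frac{z(U)}k\le\eta\,\frac{z(U)}k.
\]
Thus $\EE z(I)\ge(1-3\eta)z(U)/k$.

For each $v$, the variable $a(v,J)$ is the sum of the independent terms $a(v,J_j)\in[0,L_1]$, and its mean is at most $a(v,U)/k\le L_1$. Consequently
\[
\EE\,a(v,I)^2\le\EE\,a(v,J)^2\le2L_1a(v,U)/k.
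\]
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\xi L_1=\eta$, we obtain
\[
\EE\sum_vy_ve^{-\xi a(v,I)}\le1-\xi\,\EE z(I)+\xi^2L_1\frac{z(U)}k\le1-\xi(1-4\eta)\frac{z(U)}k.
\]
The sum on the left equals $e^{\xi(\Psi(U\setminus I)-\Psi)}$. By~(\ref{z_total}), some outcome $I$ therefore satisfies
\[
\Psi-\Psi(U\setminus I)\ge(1-4\eta)\frac{z(U)}k\ge(1-4\eta)(1-\eta)(1-3\eta)\ell\ge(1-8\eta)\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_col}]
With probability at least $1-4n^{-2}$, the conclusions of Lemma~\ref{lem_split} hold and $E_{good}$ occurs. Starting from $U=V$, apply Lemma~\ref{lem_step} repeatedly and give each removed set a new colour. By~(\ref{psi_range}), after at most $(1+2\eta)D/(2(1-8\eta)\ell)$ steps the remaining set $U$ satisfies $\max_va(v,U)\le\Psi(U)<\eta D/\ell$.

By (P3), the graph $G[U]$ has maximum average degree at most $16\eta D/\ell$, so it needs at most $17\eta D/\ell$ further colours. Altogether
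\[
\chi(G)\le\left(\frac{1+2\eta}{1-8\eta}+34\eta\right)\frac D{2\ell},
\]
which is the required bound when $\eta$ is small.
\end{proof}

\section{Proof of Theorem~\ref{thm_graphon}}\label{sec_pf_graphon}
Let $K\ge1$ be an upper bound for $g$. Given the sample points, $G:=G(n,W)$ has the law of $G(w)$, where $w_{uv}:=g(x_u,x_v)$ for $u\ne v$. Write $w|_I$ for the restriction of $w$ to a set $I$. Sums over $u\ne v$ are over ordered pairs. We need two Lemmas comparing $\mad$ with $\varphi$, one for each direction.

\begin{lemma}\label{lem_mad_up}
Let $\nu$ be an absolutely continuous probability measure on $[0,1]$. If $w$ is formed as above from $N$ independent points with law $\nu$, then whp $\mad(w)\le(\varphi(\nu)+o(1))N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_mad_up}]
Fix $\gamma>0$. Choose a finite partition of $[0,1]$ into cells and a function $\bar g$ with values in $[0,K]$, constant on products of cells, such that $\int|g-\bar g|\,d\nu\,d\nu\le\gamma^2$. By Chebyshev's inequality, whp each cell $Q$ contains $(\nu(Q)+o(1))N$ points, and $\sum_{u\ne v}|g-\bar g|(x_u,x_v)\le(\gamma^2+o(1))N^2$.

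Let $S$ be any set of indices. As $\nu$ has no atoms, there is a measurable set $S'$ such that, for each cell $Q$,
\[
\nu(S'\cap Q)=\min\left(\nu(Q),\ |\{u\in S:x_u\in Q\}|/N\right).
\]
Replacing $g$ by $\bar g$ and back again, we obtain, uniformly in $S$,
\[
\frac1{N^2}\sum_{u\ne v\in S}w_{uv}\le\int_{S'\times S'}g\,d\nu\,d\nu+2\gamma^2+o(1)\le\varphi(\nu)\frac{|S|}N+3\gamma^2.
\]
The average weighted degree in $S$ is thus at most $(\varphi(\nu)+3\gamma)N$ if $|S|\ge\gamma N$. For smaller $S$ it is at most $K\gamma N$. Since $\gamma$ is arbitrary, the Lemma follows.
\end{proof}

The second Lemma turns any colouring of the sample into a decomposition of Lebesgue measure.

\begin{lemma}\label{lem_mad_low}
For every $n$ and every random partition $\mathcal I$ of $\{1,\dots,n\}$, which may depend on the sample and on $G$,
\[
n\varphi_*(W)\le\EE\sum_{I\in\mathcal I}\big(\mad(w|_I)+K\big).
\]
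\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_mad_low}]
Divide $[0,1]$ into $2^r$ equal intervals. Let $\nu_u$ be the uniform law on the interval containing $x_u$, and let $\nu_I:=|I|^{-1}\sum_{u\in I}\nu_u$. The measure $\EE\sum_I\frac{|I|}n\nu_I=\frac1n\sum_u\EE\nu_u$ is Lebesgue measure. As $\nu_I$ has only finitely many possible values, this is a finite convex combination, and hence
\begin{equation}\label{decomp}
n\varphi_*(W)\le\EE\sum_{I\in\mathcal I}|I|\varphi(\nu_I).
\end{equation}

For $u\ne v$ put $\delta_{uv}:=\int|g-w_{uv}|\,d\nu_u\,d\nu_v$. If $g_r$ is obtained by averaging $g$ over products of the intervals, then $\EE\delta_{uv}\le2\|g-g_r\|_1$, which tends to $0$ as $r\to\infty$.

Fix $I$ and a measurable set $S$, and let $\pi_u:=\nu_u(S)$ and $\pi:=\sum_{u\in I}\pi_u$. For distinct $u,v\in I$,
\[
\int_{S\times S}g\,d\nu_u\,d\nu_v\le w_{uv}\pi_u\pi_v+\min(K\pi_u\pi_v,\delta_{uv})\le w_{uv}\pi_u\pi_v+\pi\sqrt{K\delta_{uv}}.
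\]
The terms with $u=v$ add up to at most $K\pi$. Averaging the definition of $\mad$ over a random subset that contains each $u\in I$ independently with probability $\pi_u$, we get $\sum_{u\ne v\in I}w_{uv}\pi_u\pi_v\le\pi\mad(w|_I)$. Since $\nu_I(S)=\pi/|I|$, these estimates give
\[
|I|\varphi(\nu_I)\le\mad(w|_I)+K+\sum_{u\ne v\in I}\sqrt{K\delta_{uv}}.
\]
Substitute this into~(\ref{decomp}) and let $r\to\infty$ with $n$ fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_graphon}]
For the upper bound, fix a decomposition $\sum_j\alpha_j\nu_j$ of Lebesgue measure. As in~\cite{ik_graphon}, generate each point by choosing a type $j$ with probability $\alpha_j$ and then sampling from $\nu_j$. Each $\nu_j$ is absolutely continuous, and whp there are $(\alpha_j+o(1))n$ points of type $j$. By Lemma~\ref{lem_mad_up}, for any fixed $\gamma>0$, Theorem~\ref{thm_col} whp applies to these points with $D=(\alpha_j\varphi(\nu_j)+\gamma)n$; note that $\Delta(w)\le Kn=O(D)$. Use separate colours for each type, let $\gamma\to0$, and take the infimum over decompositions.

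For the lower bound, let $t:=\sqrt{\log n}$. Given the sample, a set $S$ of size $j$ with $\sum_{u\ne v\in S}w_{uv}>2j(\log n+t)$ is stable with probability at most $n^{-j}e^{-tj}$. Since $\sum_{j\ge1}\binom njn^{-j}e^{-tj}=o(1)$, whp every stable set $I$ has $\mad(w|_I)\le2\log n+2t$. Moreover, $\mad(w|_I)+K\le K|I|$ always holds. Applying Lemma~\ref{lem_mad_low} to an optimal colouring of $G$, we get
\[
n\varphi_*(W)\le(2\log n+2t+K)\,\EE\chi(G)+o(n).
\]
Finally, resampling one point and its edges to earlier vertices changes $\chi(G)$ by at most one. The bounded differences inequality~\cite{mcd} gives $|\chi(G)-\EE\chi(G)|\le\sqrt n\log n$ whp, and the lower bound follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ahk} S. Arora, E. Hazan and S. Kale. (2012). The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, \textbf{8}, 121--164.

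\bibitem{bl} S. G. Bobkov and M. Ledoux. (1998). On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{Journal of Functional Analysis}, \textbf{156}, 347--365.

\bibitem{boll} B. Bollob\'as. (1988). The chromatic number of random graphs. \emph{Combinatorica}, \textbf{8}, 49--55.

\bibitem{frieze} A. M. Frieze. (1990). On the independence number of random graphs. \emph{Discrete Mathematics}, \textbf{81}, 171--175.

\bibitem{gan_wt} G. Ganesan. (2023). Weighted domination and colouring in random graphs. arXiv:2301.05385.

\bibitem{gan_cont} G. Ganesan. (2024). Dissimilar batch decompositions of random datasets. Accepted in \emph{Sankhya A}.

\bibitem{gan_cat} G. Ganesan. (2025). Reduced similarity decompositions and subsets of random categorical datasets. Accepted in \emph{Sankhya A}.

\bibitem{gan_anom} G. Ganesan. (2026). Criticality in dissimilar decomposition and undersampling of random datasets with anomalies. arXiv:2609.13201.

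\bibitem{gan_det} G. Ganesan. (2026). Ensemble bounds for pairwise dissimilar decomposition of deterministic datasets. arXiv:2611.18625.

\bibitem{gm} G. R. Grimmett and C. J. H. McDiarmid. (1975). On colouring random graphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, \textbf{77}, 313--324.

\bibitem{hakimi} S. L. Hakimi. (1965). On the degrees of the vertices of a directed graph. \emph{Journal of the Franklin Institute}, \textbf{279}, 290--308.

\bibitem{hmr} H. Hind, M. Molloy and B. Reed. (1997). Colouring a graph frugally. \emph{Combinatorica}, \textbf{17}, 469--482.

\bibitem{hm} D. S. Hochbaum and W. Maass. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, \textbf{32}, 130--136.

\bibitem{ik_sbm} M. Isaev and M. Kang. (2021). On the chromatic number in the stochastic block model. arXiv:2109.00737.

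\bibitem{ik_graphon} M. Isaev and M. Kang. (2021). On the chromatic number of graphons. arXiv:2109.07773.

\bibitem{luczak} T. \L uczak. (1991). The chromatic number of random graphs. \emph{Combinatorica}, \textbf{11}, 45--54.

\bibitem{mpst} A. Martinsson, K. Panagiotou, P. Su and M. Truji\'c. (2020). The chromatic number of dense random block graphs. arXiv:2007.07700.

\bibitem{mcd} C. McDiarmid. (1998). Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 195--248.
\end{thebibliography}

\end{document}
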